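# The Price of Data Partitioning in Distributed Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to distribute $k$-means is to route each point, without looking at the others, to a few of $M$ machines, and let each machine report its share of the centers. We determine how much accuracy this costs. Suppose that the optimum value is known up to a constant factor, each point goes to $\rho$ machines in expectation, and each machine reports $\beta k/M$ centers. Under mild conditions on the parameters, the best approximation ratio in high-dimensional Euclidean space is
$$\Theta\Big(1+\frac{\log M}{\beta\,\log(\beta\rho)}\Big).$$
The ratio does not grow with the number of points, the number of clusters, or the dimension. We give analogous tight bounds for every fixed power of the distance in $\ell_p$, $1\le p\le 2$. We also prove that locality sensitive hashing (LSH) is necessary. In any normed space, a routing that beats the trivial one by more than a logarithmic factor yields an LSH family. In particular, such a routing cannot have a dimension-free guarantee in $\ell_p$ for $p>2$, or in general metric spaces.

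## 1. Introduction

The $k$-means problem asks for $k$ centers that minimize the total squared distance from $n$ given points to their nearest centers. Suppose that the points are spread over $M$ machines. If the partition is arbitrary, every machine may see every cluster, and $\Omega(Mk)$ communication is needed (Chen et al., 2016). For large $k$, one would like each machine to be responsible for only about $k/M$ clusters.

Bhaskara & Wijewardena (2018) showed that hashing can achieve this. They concatenate locality sensitive hashes so that a whole cluster is likely to land in one of $O(k)$ bins, and then sample from each bin. Given the optimum value up to a factor $\mathrm{poly}(n)$, they obtain an $O((\log n\log\log n)^2)$ approximation with $O(\log n\log k)$ centers per bin. They name two limitations: the polylogarithmic ratio, and the need for a space that has an LSH. For the second, they ask for new methods or stronger lower bounds.

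Later work obtained constant ratios on machines with small memory (Czumaj et al., 2024; Cohen-Addad et al., 2025), most recently with exactly $k$ centers in a constant number of rounds (Czumaj et al., 2026). These algorithms use $n^{1+\epsilon}$ total space, and their machines exchange information about the data over several rounds. They do not tell us what the partition alone can achieve.

**Motivation for our work.** A routing rule that ignores the rest of the data can be applied wherever a point is created, and the machines never need to communicate with each other. With one machine nothing is lost, so one might expect the loss to be governed by $M$ and not by $n$. We therefore ask:

*how much accuracy must be lost when $M$ machines find their clusters independently, and can any method other than LSH keep the loss bounded?*

### 1.1. Our results

We call an algorithm of this form a *partitioning scheme* (Definition 1). Its parameters are the replication $\rho$ and the number $s=\beta k/M$ of centers that a machine may output. The problem is trivial if $\beta\rho\ge 4M$. In that case $\lfloor\rho\rfloor$ machines can receive all the points, compute the same optimal solution, and split it among themselves.

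**Informal theorem 1** (see Theorems 1 and 2). *Let $\rho\ge2$, let $\beta$ be at least a large constant, and let $s\ge 16\ln M$. In $\ell_p^d$ with $1\le p\le2$ and $d\ge 80\ln(kM)$, the best ratio of a partitioning scheme for the sum of $z$-th powers of distances is*
$$\Theta\bigg(1+\frac1\beta\Big(\frac{\log M}{\log(\beta\rho)}\Big)^{z/p}\bigg).$$

With $O(k)$ centers and constant replication, the Euclidean ratio is thus $\Theta(\log M)$ for $k$-means and $\Theta(\sqrt{\log M})$ for $k$-median. Extra centers are exponentially more useful than extra copies. A constant ratio for $k$-means needs $\beta=\Theta(\log M/\log\log M)$ if $\rho$ is constant, but it needs $\rho=M^{\Omega(1)}$ if $\beta$ is constant.

With the estimate, the number of bins and the number of centers used by Bhaskara & Wijewardena (2018), our scheme improves their ratio to $O(1)$ (Corollary 1).

**Informal theorem 2** (see Theorem 3 and Corollary 2). *A family of normed spaces has partitioning schemes of bounded ratio, for some fixed parameters with $\beta\rho\le M/(800\log_2M)$, if and only if it has LSH families of bounded gap.*

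For partitioning schemes, this answers their question about general metrics with a lower bound. Already in $\ell_\infty$, no finite ratio is possible unless $\beta\rho$ is within an $O(\log M)$ factor of the trivial value.

### 1.2. Discussion, extensions and limitations

**Clusters need not stay together.** Keeping whole balls in few buckets requires a gap between near and far distances that is almost linear in the dimension (Filtser, 2024). The $k$-means objective pays the square of this gap. Our scheme lets clusters break. A point declines to become a center when its machine sees a nearby point with a smaller random radius. This is an event about two points, and a gap of $O(\sqrt{\log M})$ suffices for it.

**Earlier ideas that we use.** Hashing first to buckets and then to machines, at several scales, is from Bhaskara & Wijewardena (2018). The random radii are related to the sampling rule of Meyerson (2001), and deferring to a neighbor with a smaller random label appears in Czumaj et al. (2024).

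Our hash combines random Fourier features (Rahimi & Recht, 2007) with the Poisson functional representation (Li & El Gamal, 2018). Its guarantees are variants of the Poisson matching lemma (Li & Anantharam, 2021) and of those for asymmetric filters (Andoni et al., 2017).

One-round routing with replication has been studied for similarity joins (Afrati et al., 2013; Beame & Rashtchian, 2017). Hypercontractivity is a standard tool for near neighbor lower bounds (Panigrahy et al., 2010). Our second result is modeled on the equivalence of sketching and embedding for norms (Andoni et al., 2018), and uses a similar duality step. Bhore et al. (2026) prove lower bounds for computing geometric hashes of general metrics in parallel. Our lower bounds concern clustering itself and allow any routing rule.

**Limitations.** The lower bounds apply to one round of routing, after which the solution is the union of the outputs. They do not apply to interactive algorithms, or to a coordinator that decodes arbitrary messages. The model limits the output of a machine but not the length of its input; we bound the working memory of our scheme in Section 4.2. We report no experiments.

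## 2. Notation and Preliminaries

Let $X$ be a normed space and fix $z\ge1$. The input $U$ is a multiset of $n$ points of $X$. The cost of a set $S\subseteq X$ is $\sum_{x\in U}\mathrm{dist}(x,S)^z$, and $\mathrm{OPT}$ is the least cost of $k$ centers. Throughout, $M\ge2$, $\beta,\rho\ge1$, and $s:=\beta k/M\ge1$.

**Definition 1** (Partitioning scheme). *All parties know the parameters, a number $D>0$, and a shared random string $\omega$. Each input point $x$ has an independent private random string $u_x$.*

1. *The pair $(x,u_x)$ is sent to a set of machines determined by $D,\omega,x,u_x$. For every $x$, the expected size of this set is at most $\rho$.*
2. *Each of the $M$ machines outputs at most $s$ points of $X$, determined by $D$, $\omega$ and the multiset of pairs it received.*

*The scheme has ratio $\alpha\ge1$ if, whenever $\mathrm{OPT}\le D$, the union of the outputs has cost at most $\alpha D$ with probability at least $9/10$.*

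All maps are assumed measurable. An *LSH family of gap $\Delta$* is a random map on $X$ with the following property for some $r>0$. Points at distance at most $r$ collide with probability at least $2/3$, and points at distance at least $\Delta r$ collide with probability at most $1/3$.

**Known results.** We use three facts.

- **(F1)** For $0<p\le2$, the distance $\|x-y\|_p^{p/2}$ on $\ell_p$ embeds isometrically into Hilbert space (Schoenberg, 1938).
- **(F2)** For $f:\{0,1\}^d\to\mathbb R$, let $Tf(c)$ be the expectation of $f$ after each bit of $c$ is flipped independently with probability $\epsilon\le1/2$. Then $\|Tf\|_2\le\|f\|_{1+(1-2\epsilon)^2}$ under the uniform measure. This is the Bonami–Beckner inequality; see O'Donnell (2014).
- **(F3)** Suppose that a finite-dimensional normed space has $O(1)$-bit sketches that distinguish distance at most $1$ from distance more than $\Delta$. Then it embeds linearly into $\ell_{3/4}$ with distortion $O(\Delta)$ (Andoni et al., 2018).

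**Constants.** Implicit constants may depend on $z$, and we have not optimized them.

## 3. Hashing with Nearby Buckets

Fix a scale $r>0$ and an integer $L$. Draw independent standard Gaussian vectors $a_1,\dots,a_L\in\mathbb R^d$ and put
$$\Phi(x)=\big(\cos(\langle a_l,x\rangle/r),\ \sin(\langle a_l,x\rangle/r)\big)_{l\le L}\in\mathbb R^{2L}.$$
In a separable Hilbert space, we use independent isonormal Gaussian processes in place of $\langle a_l,\cdot\rangle$.

The *buckets* are the points $(t,g)$ of an independent Poisson process of unit intensity on $(0,\infty)\times\mathbb R^{2L}$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^{2L}$. The *$x$-score* of the bucket $(t,g)$ is $t/\varphi(g-\Phi(x))$.

Let $h(x)$ be the bucket of least $x$-score. For $\tau\ge1$, let $W_\tau(x)$ be the set of buckets whose $x$-score is at most $\tau$ times the least one.

**Lemma 1.** *Let $\tau\ge2$ and $m\ge1$. Then $\mathbb E|W_\tau(x)|=\tau$, and*
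$$\Pr[h(x)\notin W_\tau(y)]\le O_m(1)\cdot\Big(\frac{L\|x-y\|^2}{r^2\ln\tau}\Big)^m.$$

**Lemma 2.** *If $\|x-y\|\ge r/2$ and $\tau\ge1$, then $\mathbb E|W_\tau(x)\cap W_\tau(y)|\le\tau e^{-L/48}$.*

In both proofs, write $\delta=\|x-y\|/r$ and $\sigma=\|\Phi(x)-\Phi(y)\|$. Then $\sigma^2=\sum_l2(1-\cos\delta Z_l)$ for independent standard Gaussians $Z_l$.

*Proof of Lemma 1.* Condition on $\Phi$. By a change of variables, the $x$-scores $v_1<v_2<\cdots$ form a rate-one Poisson process, and the vectors $g-\Phi(x)$ are independent standard Gaussian marks. Hence $\mathbb E|W_\tau(x)|=1+(\tau-1)\mathbb Ev_1=\tau$.

The bucket with $x$-score $v_j$ has $y$-score $v_je^{\sigma^2/2-\sigma G_j}$, where the $G_j$ are independent standard Gaussians. So $h(x)\notin W_\tau(y)$ exactly when some $j\ge2$ has $v_j<v_1e^{\sigma(G_j-G_1)}/\tau$. For any $\theta\ge1$, the expected number of such $j$ is
$$\mathbb Ev_1\cdot\mathbb E\big(e^{\sigma(G_2-G_1)}/\tau-1\big)_+\le\tau^{-\theta}e^{\theta^2\sigma^2},$$
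because $(w-1)_+\le w^\theta$ for $w\ge0$.

If $0<\sigma^2\le\frac12\ln\tau$, take $\theta=\ln\tau/(2\sigma^2)$. The bound becomes $e^{-\ln^2\tau/(4\sigma^2)}\le e^{-\ln\tau/(8\sigma^2)}$. The probability is therefore at most $O_m(1)(\sigma^2/\ln\tau)^m$, and this is trivially true for the other values of $\sigma$ as well. Finally, $\sigma^2\le\delta^2\sum_lZ_l^2$ gives $\mathbb E\sigma^{2m}\le O_m(1)(L\delta^2)^m$. □

*Proof of Lemma 2.* Condition on $\Phi$ and write $\varphi_x(g)=\varphi(g-\Phi(x))$. A bucket added at $(t,g)$ lies in $W_\tau(x)$ with probability $e^{-t/(\tau\varphi_x(g))}$, and similarly for $y$. The probability of both events is at most the smaller of the two. By the Mecke formula, the expected size of the intersection is at most
$$\tau\int\min(\varphi_x,\varphi_y)\le\tau\int\sqrt{\varphi_x\varphi_y}=\tau e^{-\sigma^2/8}.$$
We have $e^{-w}\le1-3w/4$ on $[0,1/2]$, and $\mathbb E(1-\cos\delta Z_l)=1-e^{-\delta^2/2}>1/9$. Thus $\mathbb Ee^{-\sigma^2/8}\le(1-1/48)^L$. □

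## 4. Approximation Algorithm

### 4.1. Main algorithm

**Theorem 1.** *There is $\beta_0=\beta_0(z)$ with the following property. For $1\le p\le2$, $\rho\ge2$, $\beta\ge\beta_0$ and $s\ge16\ln M$, the space $\ell_p$ has a partitioning scheme of ratio*
$$O\bigg(1+\frac1\beta\Big(\frac{\log M}{\log(\beta\rho)}\Big)^{z/p}\bigg).$$
*The scheme outputs only input points.*

It suffices to treat Hilbert space. For $p<2$, we apply (F1) and run the Hilbert space scheme with exponent $2z/p$.

Let $K=K(z)$ be a large constant, and set
$$L=\lceil3000\ln M\rceil,\qquad \tau=\max\{\rho,\sqrt\beta\},\qquad \Gamma=\max\{1,\sqrt{L/\ln\tau}\},\qquad A=K(1+\Gamma^z/\beta).$$
For each *level* $j\ge0$, let $r_j=4^{-j}(AD/k)^{1/z}$ and $\tau_j=\min\{2^j\rho,\tau\}$. The shared string specifies an independent hash $(h^j,W^j)$ of scale $r_j$ for each level. It also assigns every bucket to an independent, uniformly random machine.

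> **Algorithm 1**
>
> **Routing a point $x$.** Draw $u_x$ uniformly from $(0,1)$. The level $\ell(x)$ is the largest $j$ with $u_x\le4^{-jz}$. Send $x$ as a *candidate* to the bucket $h^{\ell(x)}(x)$. For every $j<\ell(x)$, send it as a *witness* to all the buckets in $W^j_{\tau_j}(x)$.
>
> **Processing a bucket $b$ of level $j$.** Choose a maximal set $N_b$ of its candidates with pairwise distances greater than $r_j$. *Select* those points of $N_b$ that have no witness of $b$ within distance $r_j$.
>
> **Output.** A machine outputs the points selected in its buckets if there are at most $s$ of them, and nothing otherwise.

Let $S$ be the set of all selected points, and assume $\mathrm{OPT}\le D$.

**Lemma 3.** *The expected cost of $S$ is $O(AD)$.*

**Lemma 4.** *With probability at least $0.96$, no machine selects more than $s$ points.*

*Proof of Theorem 1 assuming Lemmas 3 and 4.* By Lemma 1, the expected number of copies of a point is at most
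$$1+\sum_{j\ge0}4^{-(j+1)}2^j\rho=1+\rho/2\le\rho.$$
By the two lemmas and Markov's inequality, with probability at least $9/10$ the output is $S$ and has cost $O(AD)$. Since $\ln\tau\ge\frac13\ln(\beta\rho)$, this is the claimed ratio. □

Both lemmas use the following notation. Fix an optimal clustering. The *core* $C^\circ$ of a cluster $C$ consists of its points whose cost is at most twice the average cost in $C$. Thus $|C^\circ|\ge|C|/2$. For $x\in C$, put $e_x=\max_{y\in C^\circ}\|x-y\|$. The triangle inequality through the center of $C$ gives
$$\sum_{x\in U}e_x^z\le3\cdot2^zD.\tag{1}$$
The *leader* $y_C$ is the point of $C^\circ$ with the least private number, and $J_C$ denotes its level. By the definition of the levels,
$$u_xr_0^z\le r_{\ell(x)}^z<4^zu_xr_0^z.\tag{2}$$

*Proof of Lemma 3.* We claim that $\mathrm{dist}(x,S)\le3r_{\ell(x)}$ for all $x\in U$, by downward induction on $j=\ell(x)$. The point $x$ is within $r_j$ of some $x'\in N_b$, where $b=h^j(x)$. Either $x'$ is selected, or it is within $r_j$ of a point of level greater than $j$. In both cases $\mathrm{dist}(x,S)\le2r_j+3r_{j+1}\le3r_j$.

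Applying the claim to the leader gives $\mathrm{dist}(x,S)\le e_x+3r_{J_C}$ for $x\in C$. Since $\mathbb Eu_{y_C}\le2/|C|$, inequality (2) gives $|C|\cdot\mathbb Er_{J_C}^z=O(r_0^z)$. Together with (1), the expected cost is $O(D+kr_0^z)=O(AD)$. □

The difficulty in Lemma 4 is that far points collide with probability $1/\mathrm{poly}(M)$, which is too large for a union bound over the input. Whether a point is selected also depends on the hash. We handle both problems by weighting each point by the cube root of a probability.

*Proof of Lemma 4.* Call a point $x\in C$ of level $j$ *regular* if
$$j<J_C,\qquad e_x\le r_j/4,\qquad h^j(x)\in W^j_\tau(y_C).$$
Otherwise call it *stray*. Call a level $j$ *shallow* if $\tau_j<\tau$. Shallow levels exist only if $\tau=\sqrt\beta$, and there are at most $\log_2\beta$ of them. A regular point whose level is not shallow is never selected, because its leader is a nearby witness in its bucket.

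*Step 1: tokens.* Condition on the private numbers $u=(u_x)_{x\in U}$. We charge the selected points to two kinds of tokens.

- Each point $x$ has a token of level $\ell(x)$, located at $x$, with weight $w_x=\Pr[x\text{ is stray}\mid u]^{1/3}$. It *covers* the bucket $h^{\ell(x)}(x)$ if $x$ is stray, and covers nothing otherwise.
- Each cluster $C$ has a token for every shallow level $j<J_C$, located at $y_C$, with weight $\tau$. It covers the buckets in $W^j_\tau(y_C)$.

Let $\Psi$ be the total weight. For a bucket $b$ of level $j$, let $Y_b$ be the largest number of tokens that cover $b$ and are pairwise more than $r_j/2$ apart. Every point selected in $b$ is within $r_j/4$ of a token covering $b$, and the selected points are more than $r_j$ apart. So at most $Y_b$ points are selected in $b$.

*Step 2: two moment bounds.* The expected number of buckets that a token covers is at most its weight. Now take two tokens of level $j$ that are more than $r_j/2$ apart, and put $q=e^{-L/48}\le M^{-60}$. By Lemma 2, the expected number of buckets covered by both is at most

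- $\min\{w_x^3,w_y^3,q\}$ for two point tokens;
- $\min\{w_x^3,\tau q\}\le w_x(\tau q)^{2/3}$ for a point token and a cluster token;
- $\tau q$ for two cluster tokens.

In each case this is at most $q^{1/3}$ times the product of the weights. Hence
$$\mathbb E\Big[\sum_bY_b\,\Big|\,u\Big]\le\Psi,\qquad \mathbb E\Big[\sum_bY_b(Y_b-1)\,\Big|\,u\Big]\le M^{-20}\Psi^2.\tag{3}$$

*Step 3: the total weight.* For $x\in C$, Lemma 1 with $m=3z$ gives
$$w_x\le\mathbf 1[\ell(x)\ge J_C]+O(1)\cdot\min\big\{1,(\Gamma e_x/r_{\ell(x)})^{2z}\big\}.$$
The second term also accounts for the case $e_x>r_{\ell(x)}/4$, since $\Gamma\ge1$.

By (2), the event $\ell(x)\ge J_C$ implies $u_x<4^z\min_{y\in C^\circ\setminus\{x\}}u_y$, where an empty minimum is $1$. This has probability at most $4^z/|C^\circ|$. So the first terms have total expectation $O(k)$.

For the second term, put $B_x=(\Gamma e_x/r_0)^z$. By (2), the minimum has expectation at most
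$$\int_0^1\min\{1,B_x^2/t^2\}\,dt\le2B_x.$$
By (1), $\sum_xB_x=O(k\Gamma^z/A)=O(\beta k/K)$. Adding the cluster tokens, we get
$$\mathbb E\Psi\le k\sqrt\beta\log_2\beta+O(k)+O(\beta k/K)\le10^{-5}sM,\tag{4}$$
provided that $K$ and $\beta_0$ are large enough.

*Step 4: from buckets to machines.* Apply Markov's inequality to (4) and to both parts of (3). With probability at least $0.97$,
$$\sum_bY_b\le sM/10\qquad\text{and}\qquad\max_bY_b\le B:=1+s/M^9.$$
The $Y_b$ are independent of the assignment of buckets to machines. Given the $Y_b$, the number of points that a machine selects is thus bounded by a sum of independent variables in $[0,B]$, with total mean at most $s/10$. By the Chernoff bound, this sum exceeds $s$ with probability at most $(e/10)^{s/B}\le e^{-s/B}$. Since $s/B\ge\frac12\min\{s,M^9\}\ge\ln(100M)$, a union bound over the machines completes the proof. □

### 4.2. Distributed implementation

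**A rough estimate suffices.** We can compare directly with Bhaskara & Wijewardena (2018) by treating each of their bins as a machine.

**Corollary 1.** *Let $k\ge2$, and suppose that the Euclidean $k$-means optimum is known up to a factor $\mathrm{poly}(n)$. Each point can be routed, independently of the other points, to $O(\log n)$ of $k$ machines in expectation, so that each machine outputs $O(\log n\log k)$ centers and the union is an $O(1)$ approximation with probability at least $9/10$.*

*Proof.* Take $M=k$, $\rho=2$ and $\beta=\max\{\beta_0,16\ln k\}$ in Theorem 1, so that the ratio is $O(1)$. Run the scheme in parallel for $O(\log n)$ geometrically spaced values of $D$. One of them lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. □

**Time.** In $\ell_2^d$ the hash can be evaluated in expected time $\mathrm{poly}(d,M,\tau)$. Let $\tilde\varphi$ be the density of $\mathcal N(0,2I_{2L})$. Generate the buckets in increasing order of $t/\tilde\varphi(g)$; these values are rate-one arrivals with independent marks $g\sim\tilde\varphi$. Since $\|\Phi(x)\|^2=L$, we have $\varphi(g-\Phi(x))\le4^L\tilde\varphi(g)$. We may therefore stop once $t/\tilde\varphi(g)$ exceeds $\tau4^L$ times the least score seen. This takes $O(\tau4^L)$ buckets in expectation.

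**Memory.** A machine can build the sets $N_b$ greedily in one pass over its input, and apply the witnesses in a second pass. To bound these sets, give each cluster a token at *every* level $j<J_C$. Then $|N_b|\le Y_b$, and (3) still holds. Since $\mathbb EJ_C=O(\log n)$, the expected total weight grows by $O(k\tau\log n)$. Step 4, with $s$ enlarged accordingly, shows that with probability at least $0.96$ every machine stores $O((\beta+\tau\log n)k/M)$ input points.

## 5. Lower Bounds

**Theorem 2.** *Let $1\le p\le2$ and $d\ge80\ln(kM)$. Every partitioning scheme for $\ell_p^d$ has ratio*
$$\Omega\bigg(\frac1\beta\Big(\frac{\log M}{\log(2\beta\rho)}\Big)^{z/p}\bigg).$$

**Theorem 3.** *Suppose that a finite-dimensional normed space has a partitioning scheme of ratio $\alpha$ with $\beta\rho\le M/(800\log_2M)$. Then it has an LSH family of gap $\alpha^{1/z}(kM)^{O(1)}$.*

Both proofs use inputs with $n\le kM$, and both rest on one observation. A machine that receives a single point of a cluster cannot distinguish it from an isolated point. If the machine protects isolated points, it must also spend centers on such fragments.

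### 5.1. Isolated points and fragments

Consider a random input of the following form, independent of $\omega$. First draw an *offset* $o$, which may be constant. Given $o$, draw $k$ independent and identically distributed *groups*. A group has a random *seed* $c$ and an independent size, which equals $m$ with probability $\pi(m)$. It consists of $m$ independent points from a distribution determined by $c$.

We assume that $\pi(1)=1/2$, that all sizes are at most $M$, and that $\beta\le M$. We also assume that, for some radius $R$, a single point $x$ satisfies
$$\Pr\big[\|x-y\|\le2R\ \big|\ o\big]\le\epsilon_0:=\frac1{100(kM)^3}\qquad\text{for all }y\in X.\tag{5}$$

Given $\omega$, let $f_i(x)$ be the probability that $x$ is sent to machine $i$. Let $\nu_i(c)$ be the mean of $f_i$ over a point drawn from the seed $c$.

The *test input* is the random input conditioned on the first group having size one. Write $x$ for the point of this group and $c$ for its seed. Let $E_i$ be the event that, on the test input, machine $i$ receives $x$ and outputs a center within $R$ of $x$.

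**Lemma 5.** *(a) For all $\omega,o,i$ and $m$,*
$$m\,\pi(m)\ \mathbb E\big[\mathbf 1_{E_i}(1-\nu_i(c))^{m-1}\ \big|\ \omega,o\big]\le2\beta/M.$$
*(b) If $\Pr[\mathrm{OPT}\le D]\ge0.9$ and $\Pr[\bigcup_iE_i]\le0.09$, then the ratio of the scheme is at least $kR^z/(4D)$.*

*Proof.* (a) Fix $\omega$ and $o$. Say that machine $i$ *claims* a point if it receives that point, receives no other point of its group, and outputs a center within $R$ of it.

Consider a specified point in a group of size $m$. Given the seed, the other $m-1$ points all miss machine $i$ with probability $(1-\nu_i(c))^{m-1}$, independently of the specified point and of the other groups. When they do, the machine sees exactly what it would see on the test input. So the expected number of claimed points is at least $k$ times the left side of (a).

Claimed points lie in distinct groups, so there are at most $k$ of them. There are at most $s$ of them if all points from distinct groups are more than $2R$ apart. By (5), this fails with probability at most $(kM)^2\epsilon_0\le1/k$. The expected number of claimed points is therefore at most $s+1\le2\beta k/M$.

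(b) On the test input, a machine that does not receive $x$ outputs what it would output if the first group were deleted. Given $\omega$ and $o$, the at most $\beta k$ centers produced after this deletion are independent of $x$. So $x$ is within $R$ of the output with probability at most $0.09+\beta k\epsilon_0\le0.1$.

On the unconditioned input, count the groups of size one whose point is farther than $R$ from the output. This count has mean at least $0.45k$ and is at most $k$. It is therefore at least $k/4$ with probability greater than $1/4$. A scheme of ratio $\alpha$ has cost at most $\alpha D$ with probability at least $0.81$. The two events intersect, so $\alpha D\ge kR^z/4$. □

### 5.2. The tradeoff is tight

*Proof of Theorem 2.* Put $m=\lceil100\beta\rceil$ and $\epsilon=2\ln(25m\rho)/\ln M$. If $\epsilon>1/2$, the claimed bound is at most a constant, and it follows from $\alpha\ge1$. Otherwise $25m\rho\le M^{1/4}$, so $m\le M$ and $4\beta/M\le M^{-1/2}$.

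Use no offset, and let $\pi(1)=\pi(m)=1/2$. Seeds are uniform in $\{0,1\}^d$. A point is obtained by flipping each bit of its seed independently with probability $\epsilon$.

Let $R=\frac14(d/4)^{1/p}$. If $\|x-y\|_p\le2R$, then $x$ differs in at most $d/4$ coordinates from the vertex of the cube nearest to $y$. This has probability at most $e^{-d/8}\le\epsilon_0$, so (5) holds.

Since $\epsilon d\ge1$, using the seeds as centers has expected cost $O(km(\epsilon d)^{z/p})$. By Markov's inequality, $\Pr[\mathrm{OPT}\le D]\ge0.9$ for some $D=O(km(\epsilon d)^{z/p})$. Run the scheme with this $D$.

Fix $\omega$ and let $\mu_i$ be the mean of $f_i$ over the cube. Put $\gamma=2\epsilon(1-\epsilon)\ge\epsilon$. Since $0\le f_i\le1$, fact (F2) gives
$$\mathbb E[\mathbf 1_{E_i}\nu_i(c)\mid\omega]\le\mathbb E_c[\nu_i(c)^2]\le\mu_i^{1/(1-\gamma)}.$$
Apply Lemma 5(a) with size $1$, and then with size $m$ using $(1-\nu)^{m-1}\ge1-m\nu$. Together, the two bounds give
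$$\Pr[E_i\mid\omega]\le\frac{4\beta}{mM}+\min\Big\{\frac{4\beta}M,\ m\mu_i^{1/(1-\gamma)}\Big\}\le\frac{4\beta}{mM}+m\Big(\frac{4\beta}M\Big)^\gamma\mu_i.$$
The last step uses $\min\{a,b\}\le a^\gamma b^{1-\gamma}$. Since $\mathbb E_\omega\sum_i\mu_i\le\rho$, we obtain
$$\sum_i\Pr[E_i]\le0.04+m\rho M^{-\epsilon/2}=0.08.$$
By Lemma 5(b), $\alpha\ge kR^z/(4D)=\Omega(1/(m\epsilon^{z/p}))$, as claimed. □

### 5.3. LSH is necessary

Identify $X$ with $\mathbb R^d$, and write $\hat\eta$ for the characteristic function of a random vector $\eta$. Assume the hypothesis of Theorem 3, and put $R=(8\alpha M)^{1/z}$ and $\zeta=1/(200M^3)$.

**Lemma 6.** *Let $\eta$ and $v$ be bounded random vectors such that $\|\eta\|\le1$, and $\Pr[\|v-y\|\le3R]\le\epsilon_0$ for all $y$. Then some linear functional $\xi$ satisfies*
$$|\hat\eta(\xi)|^2\big(1-|\hat v(\xi)|^2\big)>\zeta.$$

*Proof.* Suppose not. We show that the routing of a point then says almost nothing about its group.

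Take cubes $Q\subseteq Q'$ such that $\mathrm{vol}\,Q'\le2\,\mathrm{vol}\,Q$ and $Q+v+\eta\subseteq Q'$ always. Let $o$ be uniform in $Q$. Seeds have the form $c=o+v$ and points have the form $c+\eta$, with independent copies of $v$ and $\eta$. With $H=\lfloor\log_2M\rfloor$, let $\pi(1)=1/2$ and $\pi(2^j)=1/(2H)$ for $1\le j\le H$. Condition (5) holds because $R\ge1$. Also, $\mathrm{OPT}\le D:=kM$ always.

Fix $\omega$, and let $\mu_i(o)=\mathbb E_v\,\nu_i(o+v)$. Put $g=f_i\mathbf 1_{Q'}$ and $G(y)=\mathbb E\,g(y+\eta)$. Then $\nu_i(o+v)=G(o+v)$ for $o\in Q$. By Plancherel's theorem, with the unitary Fourier transform for $g$,
$$\int_{\mathbb R^d}\mathrm{Var}_v\,G(y+v)\,dy=\int|\hat g|^2\,|\hat\eta|^2\,(1-|\hat v|^2)\le\zeta\,\mathrm{vol}\,Q'.$$
Hence $\mathbb E(\nu_i(c)-\mu_i(o))^2\le2\zeta$. Put $\lambda_i=\mu_i(o)+1/M$, and let $\mathcal G$ be the event that $\nu_i(c)\le\lambda_i$ for all $i$. By Chebyshev's inequality and a union bound, $\Pr[\mathcal G]\ge1-2\zeta M^3=0.99$.

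Now fix $\omega,o$ and $i$. Let $m$ be the largest power of two that is at most $\max\{1,1/(2\lambda_i)\}$. Then $1/(4\lambda_i)\le m\le M$ and $\pi(m)\ge1/(2H)$. On $\mathcal G$ we have $(1-\nu_i(c))^{m-1}\ge1/2$. Lemma 5(a) thus gives
$$\Pr[E_i\cap\mathcal G\mid\omega,o]\le32H\beta\lambda_i/M.$$
Since $\mathbb E\sum_i\lambda_i\le\rho+1\le2\rho$, it follows that
$$\Pr\Big[\bigcup_iE_i\Big]\le0.01+64H\beta\rho/M\le0.09.$$
Lemma 5(b) now gives $\alpha\ge R^z/(4M)=2\alpha$, a contradiction. □

*Proof of Theorem 3.* Let $\psi(t)=\min\{1,t^2\}$, and put
$$\kappa=\zeta/4,\qquad T=\lceil300\ln(1/\zeta)/\kappa^2\rceil,\qquad\Lambda=3R/\epsilon_0.$$
Let $P_1$ and $P_2$ be any probability measures on the unit sphere of $X$. Draw $y_1,\dots,y_T\sim P_1$, $y_0\sim P_2$, and $\theta_0,\dots,\theta_T$ uniform in $[-1,1]$, all independently. Set
$$\eta=\frac1T\sum_{j=1}^T\theta_jy_j,\qquad v=\Lambda\theta_0y_0.$$
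Given $y_0$, the values of $\theta_0$ that place $v$ in a fixed ball of radius $3R$ form an interval of length at most $2\epsilon_0$. So Lemma 6 applies, and gives $\xi$ with $|\hat\eta(\xi)|^2>\zeta$ and $1-|\hat v(\xi)|^2>\zeta$.

Write $\mathrm{sinc}\,t=\sin t/t$. Then
$$\hat\eta(\xi)=\big(\mathbb E_{P_1}\mathrm{sinc}(\xi(y)/T)\big)^T,\qquad\hat v(\xi)=\mathbb E_{P_2}\mathrm{sinc}(\Lambda\xi(y)).$$
Using $|\mathrm{sinc}\,t|\le1-\psi(t)/7$ and $1-\mathrm{sinc}\,t\le2\psi(t)$, we obtain
$$\mathbb E_{P_1}\psi(\xi(y)/T)<\frac{7\ln(1/\zeta)}{2T}<(\kappa/9)^2,\qquad\mathbb E_{P_2}\psi(\Lambda\xi(y))>\kappa.\tag{6}$$

We now exchange the quantifiers. On the disjoint union of two copies of the unit sphere, define a continuous function $F_\xi$. It equals $(\kappa/9)^2-\psi(\xi(y)/T)$ on the first copy and $\psi(\Lambda\xi(y))-\kappa$ on the second. By (6), every probability measure on this compact space gives a positive integral to some $F_\xi$.

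It follows that some convex combination of the $F_\xi$ is positive everywhere. Otherwise the Hahn–Banach theorem would separate their convex hull from the open cone of positive functions. The separating functional would be a multiple of a probability measure under which every $F_\xi$ has a nonpositive integral. So there is a random functional $\xi$ such that, for every unit vector $y$,
$$\mathbb E_\xi\,\psi(\xi(y)/T)<(\kappa/9)^2,\qquad\mathbb E_\xi\,\psi(\Lambda\xi(y))>\kappa.$$

Hash $x$ to $\lfloor\xi(x)+t\rfloor$, with $t$ uniform in $[0,1]$. This separates $x$ and $x'$ with probability $\mathbb E\sqrt{\psi(\xi(x-x'))}$. By Jensen's inequality, this is at most $\kappa/9$ if $\|x-x'\|\le1/T$. It is at least $\kappa$ if $\|x-x'\|\ge\Lambda$.

Concatenate $\lceil2/\kappa\rceil$ independent copies. Near points are now separated with probability at most $1/3$, and far points collide with probability at most $e^{-2}$. The gap is $T\Lambda=\alpha^{1/z}(kM)^{O(1)}$. □

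**Corollary 2.** *For a family of finite-dimensional normed spaces, the following are equivalent, with constants uniform over the family.*

1. *The spaces have LSH families of bounded gap.*
2. *For all $M\ge2$ and $k\ge M\ln M$, they have partitioning schemes with $\rho=2$, $\beta=O(1)$ and ratio $O((\log M)^{4z/3})$.*
3. *For some single choice of $k,M,\beta,\rho$ with $\beta\rho\le M/(800\log_2M)$, they have partitioning schemes of bounded ratio.*

*Moreover, for $2<p\le\infty$, every scheme for $\ell_p^d$ with $\beta\rho\le M/(800\log_2M)$ has ratio at least $d^{z(1/2-1/p)}/(kM)^{O(z)}$.*

*Proof.* An LSH family of gap $\Delta$ gives $O(1)$-bit sketches: hash the bucket to a random bit, and repeat a constant number of times. By (F3), the space embeds linearly into $\ell_{3/4}$ with distortion $O(\Delta)$. Apply (F1) and run the Hilbert space scheme of Theorem 1 with exponent $8z/3$. The ratio is $O(\Delta^z(\log M)^{4z/3})$, so statement 1 implies statement 2. Taking $M$ large shows that 2 implies 3, and Theorem 3 shows that 3 implies 1.

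For the last claim, let $F:\ell_p^d\to\ell_{3/4}$ be a linear map with $\|x\|_p\le\|Fx\|_{3/4}\le O(\Delta)\|x\|_p$. The space $\ell_{3/4}$ has cotype 2. So for random signs and the standard basis $\mathbf e_1,\dots,\mathbf e_d$,
$$\Omega(\sqrt d)\le\mathbb E\Big\|\sum_j\pm F\mathbf e_j\Big\|_{3/4}\le O(\Delta)\,d^{1/p}.$$
Thus every LSH family for $\ell_p^d$ has gap $\Omega(d^{1/2-1/p})$, and Theorem 3 gives the bound. □
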